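# A Mode-Wise Barrier Condition for Safe Control of Discontinuous Systems and Its Converse for Locally Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design safe controllers for piecewise continuous control-affine systems with nonsmooth safe sets. The all-components quadratic program of Alyaseen, Atanasov and Cortés is known to be feasible when, at each boundary point, one input increases every active barrier component in every active mode. This excludes systems that are safe because they switch. We introduce a weaker, mode-wise condition. Under it, a convex program with suitable gains is feasible near the safe set and keeps all Filippov solutions safe despite small additive disturbances. Its solution is continuous wherever the dynamics are, provided the transition functions agree across modes there. We then prove a converse, assuming that the safe set has compact boundary and that it and the mode regions are locally polyhedral in $C^1$ coordinates. In that setting, a robustly safe piecewise continuous controller exists if and only if the mode-wise condition holds for some barrier function with finitely many $C^1$ components. A multi-agent recharging problem illustrates the design.

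## 1 Introduction

Friction, contact and rule-based coordination make equations of motion change abruptly across surfaces in the state space. The sets in which such systems must stay often have corners. Safety can then come from the switching itself: a charger that serves the emptiest of several batteries may keep them all charged, although in each of its modes all batteries but one are draining. This paper develops an optimization-based design that uses this effect, and identifies a setting in which its hypothesis is also necessary.

*Literature review:* Quadratic programs (QPs) constrained by control barrier functions (CBFs) are a standard way to enforce invariance [2]. Nonsmooth barrier functions and differential inclusions are treated in [10, 11, 13]. The closest work is that of Alyaseen, Atanasov and Cortés [1], who introduce transition functions and the all-components QP. For piecewise continuous dynamics and nested unions and intersections of smooth sets, they prove that this program is feasible and safe, and continuous wherever the dynamics are [1, Thms. 4.6, 4.7, 4.9, 4.12]. For continuous dynamics, Ong et al. treat nested logic with one constraint per component [22] and obtain feasibility from compatibility of the active components [23]. Jiang and Clark [14] handle unions by switching between QPs. These designs give sufficient conditions.

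Long, Huang and Sun [16] give a necessary and sufficient multiple-barrier condition for switched systems whose subsystems need not be safe. According to [14], it assumes unique closed-loop trajectories, which Filippov systems may lack. The converse barrier theorems of [15, 17] concern continuous dynamics and separate an initial set from an unsafe set, without prescribing the invariant set. Converse Lyapunov theorems for inclusions [6] start from asymptotic stability, while we start from invariance. Decrease conditions indexed by pairs of pieces and modes appear in stability analysis [4, 7].

*Contributions:* We improve the result of [1] in two steps.

First, we weaken its hypothesis. The input may depend on the mode, and a mode has to increase only the components that it meets outside the safe set. The resulting *mode-wise QP controller* is feasible and robustly safe for suitable gains. It is continuous wherever the dynamics are if its transition functions are consistent (Theorem 4.5). The new condition covers systems for which the condition of [1] fails with every barrier function. Under the hypothesis of [1], a variant of our controller is continuous even across the switching surfaces.

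Second, we show that the new condition is necessary for the existence of a robustly safe piecewise continuous controller (Theorem 5.3). This part assumes a compact boundary and locally polyhedral geometry, and leaves the barrier function free. It needs no transversality or uniqueness of solutions. An example shows that the geometric assumption cannot simply be dropped. We also show that deciding whether a suitable barrier function exists is coNP-hard.

*Notation:* We write $\mathbb B$ for the closed unit ball, $\mathbb S$ for the unit sphere, $\mathbf 1$ for the vector of ones, and $a^+=\max\{a,0\}$. We set $\operatorname{dist}(x,\emptyset)=\infty$. Closures and boundaries in the state space $\mathcal X$ are relative to $\mathcal X$. A *polyhedral cone* is a nonempty finite union of closed convex polyhedral cones with apex $0$; it need not be convex. *Homogeneous* means positively homogeneous of degree one.

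## 2 Problem Statement

Following [1], consider
$$\dot x=f(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\mathcal U,\tag{1}$$
with $\mathcal X\subseteq\mathbb R^n$ open and $\mathcal U\subseteq\mathbb R^m$ nonempty, closed and convex. The *mode regions* $\mathcal X_1,\dots,\mathcal X_\omega$ are disjoint open sets whose closures cover $\mathcal X$. Let $\mathcal J(x)=\{j\mid x\in\operatorname{cl}\mathcal X_j\}$, so that $\mathcal J(y)\subseteq\mathcal J(x)$ for $y$ near $x$. We assume $(f,G)(x)=(f_{\sigma(x)},G_{\sigma(x)})(x)$, where each $(f_j,G_j)$ is continuous on $\mathcal X$ and $\sigma$ is measurable with $\sigma(x)\in\mathcal J(x)$. Let $\Omega$ be the set of continuity points of $(f,G)$. Thus $x\in\Omega$ exactly when $(f_j,G_j)(x)$ is the same for all $j\in\mathcal J(x)$.

The safe set $\mathcal C\subseteq\mathcal X$ is nonempty and closed. A *barrier candidate* is a locally Lipschitz function $h$ with $\mathcal C=\{h\ge0\}$, together with $C^1$ *components* $h_1,\dots,h_r:\mathcal X\to\mathbb R$ and closed sets $\mathcal A_1,\dots,\mathcal A_r$ covering $\mathcal X$, such that $h=h_i$ on $\mathcal A_i$. Nested unions and intersections of the sets $\{h_i\ge0\}$ have the candidate [1, Lemma 4.8]
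$$h=\max_\ell h^\ell,\qquad h^\ell=\min_{i\in\mathcal I^\ell}h_i,\qquad \mathcal A_i=\{h=h_i=m_i\},\tag{2}$$
where $m_i=\max\{h^\ell\mid i\in\mathcal I^\ell\}$. We regard $\mathcal C$ as given and $h$ as a design choice.

A controller $k$ on an open set $\mathcal N\supseteq\mathcal C$ is *piecewise continuous* if $k(x)=k_{\sigma(x)}(x)$ for continuous maps $k_j:\mathcal N\cap\operatorname{cl}\mathcal X_j\to\mathcal U$. With $v_j=f_j+G_jk_j$, the closed-loop Filippov map [9] is
$$F_k(x)=\operatorname{co}\{v_j(x)\mid j\in\mathcal J(x)\}.\tag{3}$$
It is upper semicontinuous with compact convex values, so a solution starts from every point of $\mathcal N$.

**Definition 2.1 (Safe and Robustly Safe Controllers).** A piecewise continuous controller $k$ is *safe* if no solution of $\dot x\in F_k(x)$ that starts in $\mathcal C$ leaves $\mathcal C$. It is *robustly safe* if, for some continuous $\varepsilon:\mathcal N\to(0,\infty)$, the same holds for
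$$\dot x\in F_k(x)+\varepsilon(x)\mathbb B.\tag{4}$$

The disturbance in (4) does not move the switching surfaces. Only the behavior near $\mathcal C$ matters, so we allow $\mathcal X$ to be replaced by any open neighborhood of $\mathcal C$.

**Problem 1.** Determine when (1) has a robustly safe piecewise continuous controller that is continuous at the points of $\Omega$, and obtain one from a feasible convex program.

## 3 Sufficient Conditions for Safe Control

A solution that leaves $\mathcal C$ must decrease $h$ while outside $\mathcal C$. Hence mode $j$ and component $i$ matter to each other only on the *contact set*
$$\mathcal Z_{ij}=\operatorname{cl}\big((\mathcal A_i\cap\operatorname{cl}\mathcal X_j)\setminus\mathcal C\big).\tag{5}$$
Note that $\mathcal Z_{ij}\cap\mathcal C\subseteq\partial\mathcal C$. The next result is the nonsmooth barrier argument of [11], restricted to these sets.

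**Theorem 3.1 (Safeness from the Contact Sets).** Let $k$ be piecewise continuous on $\mathcal N$ and let $\gamma:\mathcal N\to[0,\infty)$ be continuous. Suppose that
$$\nabla h_i^\top v_j\ge\gamma\quad\text{on }\mathcal N\cap\mathcal Z_{ij},\text{ for all }i,j.\tag{6}$$
Set $\varepsilon=\gamma/(2+2\max_i\|\nabla h_i\|)$. Then every solution $\phi$ of (4) satisfies $\frac{d}{dt}h(\phi)\ge\gamma(\phi)/2$ at almost every time at which $\phi\notin\mathcal C$. In particular, $k$ is safe, and it is robustly safe if $\gamma>0$.

*Proof.* Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So, for almost every $t$, there is $i$ with $\phi(t)\in\mathcal A_i$ and $\frac d{dt}h(\phi)=\nabla h_i(\phi)^\top\dot\phi$. If $\phi(t)\notin\mathcal C$, then $\phi(t)\in\mathcal Z_{ij}$ for every $j\in\mathcal J(\phi(t))$. By (3) and (6), the derivative is at least $\gamma-\varepsilon\|\nabla h_i\|\ge\gamma/2$.

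If $\phi$ started in $\mathcal C$ and $h(\phi(t_1))<0$, integrating from the last zero of $h\circ\phi$ before $t_1$ would give a contradiction. ∎

## 4 Safe Control of Piecewise Continuous Dynamics

We first identify what restricts the design of [1], and then construct controllers that satisfy (6).

### 4.1 Limits of the All-Components QP Controller

The feasibility theorem of [1] uses the candidate (2) and assumes that, for each $x\in\partial\mathcal C$, there is $u\in\mathcal U$ with
$$\nabla h_i(x)^\top(f_j(x)+G_j(x)u)>0\quad\text{whenever }x\in\mathcal A_i,\ j\in\mathcal J(x).\tag{7}$$
This has a consequence that does not involve $h$.

**Lemma 4.1 (Every Mode Points Inward).** Suppose (7) holds at $x\in\partial\mathcal C$ for some barrier candidate. For $j\in\mathcal J(x)$, let $w=f_j(x)+G_j(x)u$. Then $x+tw\in\mathcal C$ for all small $t>0$.

*Proof.* For small $t$, the point $x+tw$ lies in some $\mathcal A_i$ that contains $x$. For each such $i$, we have $h_i(x)=0$ and $h_i(x+tw)=t\nabla h_i(x)^\top w+o(t)>0$. ∎

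**Example 4.2 (Two Failures of (7)).**

(a) Let $\dot x_1=-1+\operatorname{sgn}(x_2)u$, $\dot x_2=1$, $\mathcal U=\mathbb R$ and $\mathcal C=\{x_1\ge0\}$. At the origin, Lemma 4.1 requires both $u\ge1$ and $u\le-1$. Yet $u=2\operatorname{sgn}(x_2)$ is robustly safe.

(b) Let $\mathcal C=\mathbb R^2_{\ge0}$, $\mathcal U=[0,3]$, and $\dot x=-\mathbf 1+e_ju$ where $x_j$ is the smaller coordinate. At the origin, neither mode has any velocity pointing into $\mathcal C$. So (7) fails for every candidate, even if $u$ may depend on the mode. Section 6 gives a robustly safe controller.

### 4.2 Mode-Wise QP Controller

We let the transition functions of [1] depend on the mode. They also take over the role of the usual class-$\mathcal K$ term.

**Definition 4.3 (Mode-Wise Transition Functions).** A *transition family* $\beta$ consists of continuous functions $\beta_{ij}:\mathcal X\to[0,\infty)$ with $\beta_{ij}=0$ on $\mathcal Z_{ij}$. If $\mathcal Z_{ij}=\emptyset$, we also allow $\beta_{ij}\equiv\infty$, meaning that the corresponding constraint is omitted. The family is *consistent* if $\beta_{ij}(x)=\beta_{il}(x)$ for all $i$, all $x\in\Omega$ and all $j,l\in\mathcal J(x)$.

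**Assumption 1 (Mode-Wise CBF Condition).** For each $x\in\mathcal C$ and $j\in\mathcal J(x)$, there is $u\in\mathcal U$ with
$$\nabla h_i(x)^\top(f_j(x)+G_j(x)u)>0\quad\text{whenever }\beta_{ij}(x)=0.\tag{8}$$
The assumption holds *with common inputs* if, for each $x\in\mathcal C$, a single $u$ satisfies (8) for all pairs $(i,j)$.

For a given $h$, the weakest requirement comes from $\beta_{ij}=\operatorname{dist}(\cdot,\mathcal Z_{ij})$. It involves only points of $\partial\mathcal C$.

Let $Q$ and $b$ be continuous, with $Q(x)$ symmetric and positive definite. Given gains $M$ and $\gamma$, define for $x\in\operatorname{cl}\mathcal X_j$
$$\begin{aligned}k_j(x)=\arg\min_{u\in\mathcal U}\ &u^\top Q(x)u+b(x)^\top u\\ \text{s.t. }&\nabla h_i(x)^\top(f_j(x)+G_j(x)u)+M(x)\beta_{ij}(x)\ge\gamma(x),\quad\forall i.\end{aligned}\tag{9}$$
The *mode-wise QP controller* is $u_{\rm mw}(x)=k_{\sigma(x)}(x)$. The program is convex, has at most $r$ barrier constraints, and is a QP if $\mathcal U$ is a polyhedron. The *all-modes QP controller* $u_{\rm am}$ solves the same program with the constraints of all pairs $(i,j)$ imposed together.

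**Lemma 4.4 (Continuous Strictly Feasible Point).** Let $\mathcal Y\subseteq\mathcal X$ be closed, and let $(a_\pi,c_\pi,\beta_\pi):\mathcal X\to\mathbb R\times\mathbb R^m\times[0,\infty)$ be finitely many continuous maps. Suppose that for each $x\in\mathcal C\cap\mathcal Y$ there is $u\in\mathcal U$ with $a_\pi(x)+c_\pi(x)^\top u>0$ whenever $\beta_\pi(x)=0$. Then there are an open set $\mathcal N\supseteq\mathcal C$ and continuous maps $\bar u:\mathcal N\to\mathcal U$ and $M_*,\gamma_*:\mathcal N\to(0,\infty)$ such that
$$a_\pi+c_\pi^\top\bar u+M_*\beta_\pi>\gamma_*\quad\text{on }\mathcal N\cap\mathcal Y,\text{ for all }\pi.$$

*Proof.* At $x\in\mathcal C\cap\mathcal Y$, take $u_x$ from the hypothesis, then $M_x>0$ large and $\gamma_x>0$ small. The inequalities hold at $x$, and hence on an open neighborhood $O_x$. For $x\in\mathcal C\setminus\mathcal Y$, take $O_x=\mathcal X\setminus\mathcal Y$ and any values in $\mathcal U\times(0,\infty)^2$.

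The inequalities are affine in $(u,M,\gamma)$ and $\mathcal U$ is convex. So we may average these values with a partition of unity on $\mathcal N=\bigcup_xO_x$, as in [3]. ∎

**Theorem 4.5 (Feasibility, Regularity and Safeness).** Let $(h,\beta)$ satisfy Assumption 1. There are an open set $\mathcal N\supseteq\mathcal C$ and continuous $M_*,\gamma_*:\mathcal N\to(0,\infty)$ such that, for all continuous gains with $M\ge M_*$ and $0\le\gamma\le\gamma_*$:

1. (9) is strictly feasible and has a unique solution on $\mathcal N\cap\operatorname{cl}\mathcal X_j$, and $u_{\rm mw}$ is piecewise continuous;
2. if $\beta$ is consistent, $u_{\rm mw}$ is continuous at every point of $\Omega\cap\mathcal N$;
3. $u_{\rm mw}$ is safe, and robustly safe if $\gamma>0$.

If Assumption 1 holds with common inputs, then $\mathcal N,M_*,\gamma_*$ can be chosen so that $u_{\rm am}$ is strictly feasible, single-valued and continuous on all of $\mathcal N$, and satisfies statement 3. If $\mathcal C$ is compact, $M_*$ and $\gamma_*$ can be taken constant.

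*Proof.* Apply Lemma 4.4 to each mode, with $\mathcal Y=\operatorname{cl}\mathcal X_j$. Intersect the neighborhoods, and take the largest $M_*$ and the smallest $\gamma_*$. Since $\beta_{ij}\ge0$, the selection $\bar u_j$ is strictly feasible for all the stated gains. The cost is coercive and strictly convex on a closed convex feasible set, so the minimizer exists and is unique.

Continuity follows from a standard argument [12]. Let $x_\nu\to x$ in $\mathcal N\cap\operatorname{cl}\mathcal X_j$. Comparing costs with $\bar u_j(x_\nu)$ shows that $k_j(x_\nu)$ is bounded. Any limit point $u'$ is feasible at $x$. For $s\in(0,1]$, the input $(1-s)k_j(x)+s\bar u_j(x)$ is strictly feasible at $x$, and hence feasible at $x_\nu$ for large $\nu$. Its cost at $x$ is therefore at least that of $u'$. Letting $s\to0$ gives $u'=k_j(x)$, which proves statement 1.

If $\beta$ is consistent and $x\in\Omega$, the programs for all $j\in\mathcal J(x)$ coincide at $x$. The values $k_j(x)$ then agree, which gives statement 2. On $\mathcal Z_{ij}$ we have $\beta_{ij}=0$, so the constraints imply (6), and Theorem 3.1 gives statement 3.

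For $u_{\rm am}$, repeat the argument with $\mathcal Y=\mathcal X$ and $\pi=(i,j)$. For compact $\mathcal C$, shrink $\mathcal N$ to a neighborhood with compact closure in $\mathcal N$, and take the maximum of $M_*$ and the minimum of $\gamma_*$ there. ∎

**Remark 4.6 (Relation to Earlier Designs).** Condition (7) implies Assumption 1 with common inputs for $\beta_{ij}=\operatorname{dist}(\cdot,\mathcal Z_{ij})$. So, under the hypothesis of [1], $u_{\rm am}$ is robustly safe and continuous on a whole neighborhood of $\mathcal C$, whereas [1] obtains continuity on $\Omega$.

The earlier constraints are also instances of (9) with $\gamma=0$. On $\mathcal C$, the choice $\beta_{ij}=(h_i+2(h-m_i))^+$ gives those of [1] with gains $M$ and $2M$. The choice $\beta_{ij}=(h+|h_i-h|)^+$ gives those of [22] with a linear class-$\mathcal K$ function. Both families are consistent.

### 4.3 Mode-Wise Adaptive QP Controller

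As in [1, 23], the gain $M$ can be left to the optimizer. Fix $c_M,q_M>0$ and solve, in mode $j$,
$$\begin{aligned}\min_{u\in\mathcal U,\ M\ge c_M}\ &u^\top Q(x)u+b(x)^\top u+q_MM^2\\ \text{s.t. }&\nabla h_i(x)^\top(f_j(x)+G_j(x)u)+M\beta_{ij}(x)\ge\gamma(x),\quad\forall i.\end{aligned}\tag{10}$$

**Corollary 4.7 (Properties of the Adaptive Controller).** Under Assumption 1, statements 1–3 of Theorem 4.5 hold for (10) with any continuous $0\le\gamma\le\gamma_*$. In particular, $\gamma=0$ gives a safe controller without knowledge of $M_*$ or $\gamma_*$.

*Proof.* The pair $(\bar u_j,\max\{M_*,c_M\})$ is continuous and strictly feasible. The proof of Theorem 4.5 applies with decision variable $(u,M)$, because $M$ drops out of the constraint on $\mathcal Z_{ij}$. ∎

## 5 Necessity of the Mode-Wise Condition

We now show that Assumption 1 is necessary under the following geometric assumption.

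**Assumption 2 (Locally Polyhedral Geometry).** The set $\partial\mathcal C$ is compact. Each $\bar x\in\partial\mathcal C$ has an open neighborhood $O$, a $C^1$ diffeomorphism $\Phi$ from $O$ onto an open set with $\Phi(\bar x)=0$, and polyhedral cones $K$ and $P_j$, $j\in\mathcal J(\bar x)$, such that for $x\in O$
$$x\in\mathcal C\iff\Phi(x)\in K,\qquad x\in\operatorname{cl}\mathcal X_j\iff\Phi(x)\in P_j.$$

Such a chart exists if, near $\bar x$, the sets are finite Boolean combinations of inequalities on linear combinations of $C^1$ functions that vanish at $\bar x$ and have independent gradients there. One takes those functions as coordinates. This covers all polyhedral data, and smooth constraint and switching surfaces in general position. It also covers switching surfaces $\{h_i=h_l\}$ through a corner where the gradients are independent, as in [1, Example 4.4].

### 5.1 Conic Systems

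Let $K$ and finitely many $P_j$ be polyhedral cones in $\mathbb R^n$, with the $P_j$ covering $\mathbb R^n$. Given vectors $w_j$ and $\varepsilon>0$, consider
$$\dot y\in F_0(y)+\varepsilon\mathbb B,\qquad F_0(y)=\operatorname{co}\{w_j\mid y\in P_j\}.\tag{11}$$
If $y(t)$ is a solution, so is $\lambda y(t/\lambda)$ for every $\lambda>0$.

**Proposition 5.1 (Piecewise Linear Barrier for a Conic System).** Suppose no solution of (11) that starts in $K$ leaves $K$. Then there are a continuous $W:\mathbb R^n\to[0,\infty)$ with zero set $K$, and a finite cover of $\mathbb R^n$ by $n$-dimensional convex polyhedral cones $S$, such that $W(y)=\zeta_S^\top y$ on $S$ and
$$\zeta_S^\top w_j\le-1\quad\text{whenever }S\cap P_j\not\subseteq K.\tag{12}$$

So robust invariance of $K$ forces finite-time attraction to $K$. The difficulty is that a small disturbance may be unable to push a solution off a sliding surface. The proof perturbs solutions radially, which preserves every cone, and handles directions near $K$ by induction. Homogeneous Lyapunov functions for piecewise constant dynamics are also constructed in [8], from a stability hypothesis.

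Call a continuous homogeneous function $V$ on $\mathbb R^n\setminus\{0\}$ *conewise smooth* if finitely many $n$-dimensional convex polyhedral cones $S$ cover $\mathbb R^n$, and $V$ agrees on each $S\setminus\{0\}$ with a homogeneous $V^S\in C^\infty(\mathbb R^n\setminus\{0\})$. By [5, Thm. 2.5.1], its Clarke directional derivative is
$$V^\circ(y;w)=\max_{S\ni y}\nabla V^S(y)^\top w.\tag{13}$$
This derivative is subadditive in $V$. It obeys the usual product rule with nonnegative smooth factors, and the chain rule with nondecreasing smooth outer functions.

*Proof of Proposition 5.1.* We use induction on $n$. If $K=\mathbb R^n$, which includes $n=0$, take $W=0$. Otherwise, let $B=1+\max_j\|w_j\|$.

**Step 1: Barriers along the rays of $K$.** Fix $p\in K\cap\mathbb S$ and let $\pi$ be the orthogonal projection onto $p^\perp$. Near $p$, a convex polyhedral cone containing $p$ is described by its inequalities that are tight at $p$. These are invariant under translation along $p$. Hence there are polyhedral cones $K',P_j'\subseteq p^\perp$ and an open neighborhood $O_p$ of $p$, invariant under positive scaling, on which
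$$y\in K\iff\pi y\in K',\qquad y\in P_j\iff p\in P_j\text{ and }\pi y\in P_j'.$$
The cones $P_j'$ with $p\in P_j$ cover $p^\perp$.

We claim that $K'$ is invariant for the conic system on $p^\perp$ with data $(P_j',\pi w_j,\varepsilon)$. Suppose a solution $z$ on $[0,T]$ leaves $K'$. By scaling, we may take $T$ and $\sup\|z\|$ as small as we wish. By measurable selection, $\dot z=\sum_j\lambda_j\pi w_j+d$, where $\|d\|\le\varepsilon$ and the convex weights $\lambda_j(t)$ vanish unless $z(t)\in P_j'$. The curve
$$y(t)=z(t)+\Big(1+\int_0^t\sum_j\lambda_j\,p^\top w_j\Big)p$$
stays in $O_p$ and satisfies $\dot y=\sum_j\lambda_jw_j+d$. It solves (11) and leaves $K$, a contradiction.

The induction hypothesis now gives a function $W'$ on $p^\perp$. Put $V_p=W'\circ\pi$. On $O_p$, this function vanishes exactly on $K$, and $V_p^\circ(y;w_j)\le-1$ for $y\in P_j\setminus K$.

**Step 2: A barrier near $K$.** Choose finitely many of these sets $O_1,\dots,O_q$ covering $K\cap\mathbb S$, with functions $V_1,\dots,V_q$. Add $O_0=\mathbb R^n\setminus K$ and $V_0(y)=\|y\|$. Let $\psi_0,\dots,\psi_q$ be a subordinate smooth partition of unity on $\mathbb S$, extended to be constant on rays. Then $V=\sum_\nu\psi_\nu V_\nu$ is conewise smooth, nonnegative, and zero exactly on $K\setminus\{0\}$.

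For $y\in(\mathbb S\cap P_j)\setminus K$,
$$V^\circ(y;w_j)\le\sum_\nu\psi_\nu(y)V_\nu^\circ(y;w_j)+\sum_\nu V_\nu(y)\nabla\psi_\nu(y)^\top w_j.$$
Near $K\cap\mathbb S$ we have $\psi_0=0$, so the first sum is at most $-1$. The second sum is continuous and vanishes on $K\cap\mathbb S$.

Put $\xi(y)=V(y)/\|y\|$. By compactness and homogeneity, there is $\eta>0$ such that $V^\circ(y;w_j)\le-1/2$ whenever $y\in P_j$ and $0<\xi(y)\le2\eta$. Decrease $\eta$ so that $8\eta B\le1$ and $\Theta=\{y\in\mathbb S\mid\xi(y)\ge\eta\}$ is nonempty. Then
$$\xi^\circ(y;w_j)\le\frac{V^\circ(y;w_j)+B\xi(y)}{\|y\|}\le-\frac1{4\|y\|}\quad\text{if }y\in P_j,\ 0<\xi(y)\le2\eta.\tag{14}$$

**Step 3: A barrier on the whole space.** The compact set $\Theta$ misses $K$. Lemma A.1 gives a smooth, positive, homogeneous function $R$ with
$$\nabla R(y)^\top w_j\le-\frac{\varepsilon R(y)}{4\|y\|}\quad\text{if }y\in P_j,\ \xi(y)\ge\eta.\tag{15}$$
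Choose $L>0$ with $\nabla R(y)^\top w_j\le LR(y)/\|y\|$ for all $y\ne0$ and all $j$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$. Define
$$g(s)=\int_0^s\chi(t)(1+4Lt)e^{4Lt}\,dt,\qquad\widetilde W=R\,g(\xi).$$
Then $g(s)=se^{4Ls}$ for $s\le\eta$, and $g'\ge0$ on $[0,\infty)$. The function $\widetilde W$ is conewise smooth, nonnegative, and has the same zeros as $V$. For $y\in P_j\setminus K$,
$$\widetilde W^\circ(y;w_j)\le g(\xi)\nabla R^\top w_j+R\,g'(\xi)\,\xi^\circ(y;w_j).$$
If $\xi\le\eta$, then (14) bounds the right-hand side by
$$\frac R{\|y\|}e^{4L\xi}\Big(L\xi-\frac{1+4L\xi}4\Big)\le-\frac R{4\|y\|}.$$
If $\xi\ge\eta$, the second term is nonpositive, by (14) or because $g'(\xi)=0$. The first term is at most $-g(\eta)\varepsilon R/(4\|y\|)$, by (15). Since $R/\|y\|$ has a positive lower bound, there is $c>0$ with $\widetilde W^\circ(y;w_j)\le-c$ on $P_j\setminus K$, for all $j$.

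**Step 4: Interpolation.** Apply Lemma A.2 to $\widetilde W$ with $\delta=c/(2B)$. The resulting piecewise linear function has zero set $K$ and satisfies (12) with $-c/2$ in place of $-1$. Multiplying it by $2/c$ completes the induction. ∎

### 5.2 Converse Theorem

**Theorem 5.2 (Converse Barrier Theorem).** Under Assumption 2, let $k$ be a robustly safe piecewise continuous controller. Then there is a barrier candidate on the domain of $k$ such that
$$\nabla h_i^\top v_j\ge\tfrac12\quad\text{on }\mathcal Z_{ij}\cap\mathcal C,\text{ for all }i,j.\tag{16}$$

*Proof.* Replace $\mathcal X$ by the domain of $k$.

**Step 1: Freezing the dynamics.** Fix $\bar x\in\partial\mathcal C$ and its chart. Shrink $O$ so that $\mathcal J(x)\subseteq\mathcal J(\bar x)$ on $O$. The cones $P_j$ then cover $\mathbb R^n$. Put $w_j=D\Phi(\bar x)v_j(\bar x)$. By continuity, after shrinking $O$ there is $\varepsilon_0>0$ with
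$$\|D\Phi(x)^{-1}(w_j+d)-v_j(x)\|\le\varepsilon(x)\quad\text{for }x\in O\cap\operatorname{cl}\mathcal X_j,\ \|d\|\le\varepsilon_0.$$
Thus $\Phi^{-1}$ maps solutions of (11) with radius $\varepsilon_0$ that stay in $\Phi(O)$ to solutions of (4). Every solution of (11) on a compact interval can be scaled into $\Phi(O)$. So $K$ is invariant, and Proposition 5.1 provides a function $W$. Shrinking $O$ once more, we get
$$\zeta_S^\top D\Phi(x)v_j(x)\le-\tfrac12\quad\text{if }x\in O\cap\operatorname{cl}\mathcal X_j,\ S\cap P_j\not\subseteq K.\tag{17}$$

**Step 2: Gluing.** Cover $\partial\mathcal C$ by finitely many such charts $(O_\nu,\Phi_\nu)$, $\nu=1,\dots,q$, with functions $W_\nu$. Take a smooth partition of unity $\psi_1,\dots,\psi_q,\psi_{\rm in},\psi_{\rm out}$ subordinate to $O_1,\dots,O_q$, $\operatorname{int}\mathcal C$ and $\mathcal X\setminus\mathcal C$. Define
$$h=-\psi_{\rm out}-\sum_\nu\psi_\nu\,(W_\nu\circ\Phi_\nu),$$
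extending each product by zero outside its chart. This function is locally Lipschitz, zero on $\mathcal C$ and negative elsewhere.

Index the components by tuples $i=(S_1,\dots,S_q)$, where $S_\nu$ is one of the cones of $W_\nu$:
$$h_i=-\psi_{\rm out}-\sum_\nu\psi_\nu\,\zeta_{S_\nu}^\top\Phi_\nu,\qquad\mathcal A_i=\{x\mid\Phi_\nu(x)\in S_\nu\text{ whenever }\psi_\nu(x)>0\}.$$
The $h_i$ are $C^1$. The $\mathcal A_i$ are closed and cover $\mathcal X$, and $h=h_i$ on $\mathcal A_i$. So $h$ is a barrier candidate.

Let $x\in(\mathcal A_i\cap\operatorname{cl}\mathcal X_j)\setminus\mathcal C$. If $\psi_\nu(x)=0$, then $\nabla\psi_\nu(x)=0$, and chart $\nu$ contributes nothing to $\nabla h_i(x)$. If $\psi_\nu(x)>0$, then $\Phi_\nu(x)$ lies in $S_\nu$ and in the cone $P_j$ of that chart, but not in its cone $K$. So (17) applies. Therefore, at $x$,
$$\nabla h_i^\top v_j\ge\frac12\sum_\nu\psi_\nu-\Big(\nabla\psi_{\rm out}+\sum_\nu(W_\nu\circ\Phi_\nu)\nabla\psi_\nu\Big)^\top v_j.$$
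Both sides are continuous on $\operatorname{cl}\mathcal X_j$, so the inequality holds on $\mathcal Z_{ij}$. On $\partial\mathcal C$, we have $\sum_\nu\psi_\nu=1$ and the last term vanishes. This gives (16). ∎

The function $h$ just built is zero throughout $\mathcal C$. This does not freeze the motion in $\mathcal C$, since it is $\beta$ that relaxes the constraints of (9). We can now solve Problem 1.

**Theorem 5.3 (Exact Solvability).** Under Assumption 2, the following hold, with controllers and pairs $(h,\beta)$ defined on neighborhoods of $\mathcal C$.

(a) A robustly safe piecewise continuous controller exists if and only if some $(h,\beta)$ satisfies Assumption 1.

(b) Such a controller that is also continuous at the points of $\Omega$ exists if and only if some $(h,\beta)$ with $\beta$ consistent satisfies Assumption 1.

(c) A robustly safe continuous controller exists if and only if some $(h,\beta)$ satisfies Assumption 1 with common inputs.

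For suitable gains, $u_{\rm mw}$ is such a controller in (a) and (b), and $u_{\rm am}$ is one in (c). Moreover, given any controller $k$ of the stated type, $(h,\beta)$ and the gains, with $\gamma>0$, can be chosen so that $k$ satisfies the constraints of the corresponding program on a neighborhood of $\mathcal C$.

*Proof.* Theorem 4.5 gives the "if" parts and the claims about $u_{\rm mw}$ and $u_{\rm am}$.

Conversely, let $k$ be given, replace $\mathcal X$ by its domain, and take $h$ from Theorem 5.2. Extend each $v_j$ continuously to $\mathcal X$, by the Tietze theorem in (a) and (b), and as $f_j+G_jk$ in (c).

In (a) and (c), take $\beta_{ij}=\operatorname{dist}(\cdot,\mathcal Z_{ij})$. By (16), the input $k_j(x)$ satisfies (8). In (c) this input equals $k(x)$ for every $j\in\mathcal J(x)$, so the inputs are common.

In (b), take
$$\beta_{ij}(x)=\min_l\big\{\operatorname{dist}(x,\mathcal Z_{il})+\|v_j(x)-v_l(x)\|\big\}.$$
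This function vanishes on $\mathcal Z_{ij}$. For $x\in\Omega$, continuity of $k$ makes $v_j(x)$ the same for all $j\in\mathcal J(x)$, so $\beta$ is consistent. If $x\in\mathcal C\cap\operatorname{cl}\mathcal X_j$ and $\beta_{ij}(x)=0$, then $x\in\mathcal Z_{il}$ and $v_j(x)=v_l(x)$ for some $l$. Again (16) shows that $k_j(x)$ satisfies (8).

For the last claim, apply Lemma 4.4 with $a_\pi=\nabla h_i^\top v_j$ and $c_\pi=0$. Use $\mathcal Y=\operatorname{cl}\mathcal X_j$ for each mode in (a) and (b), and $\mathcal Y=\mathcal X$ in (c). ∎

### 5.3 Limits of the Characterization

**Remark 5.4 (Some Geometric Assumption Is Needed).** On $\mathbb R$, let $\mathcal C=(-\infty,0]$ and $G=0$. Let $f=1$ on $\mathcal X_2=\bigcup_{l\ge0}(2^{-2l-1},2^{-2l})$ and $f=-1$ on $\mathcal X_1=\mathbb R\setminus\operatorname{cl}\mathcal X_2$. With $\varepsilon=1/2$, no solution of (4) crosses an interval of $\mathcal X_1$ from left to right. These intervals accumulate at $0$ from the right, so $\mathcal C$ is robustly invariant.

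However, the points $2^{-l}$ are Filippov equilibria. If Assumption 1 held, Theorems 4.5 and 3.1 would make $h$ increase strictly along the constant solutions $2^{-l}$ for large $l$. So it holds for no pair $(h,\beta)$.

The proof of Theorem 5.2 gives no bound on the number of components. The next result shows that no exact criterion can be checked in polynomial time unless P = NP.

**Proposition 5.5 (Hardness).** Deciding whether some $(h,\beta)$ satisfies Assumption 1 is coNP-hard. This holds already for systems without inputs, with affine modes, polyhedral mode regions, and a simplex as safe set.

*Proof.* Let $H$ be a symmetric matrix and let $\kappa>\max\{0,\max_j\mathbf 1^\top He_j\}$. Take
$$\mathcal X_j=\{x\mid x_j<x_i\ \forall i\ne j\},\qquad f_j=He_j-\kappa x,\qquad\mathcal C=\{x\ge0,\ \mathbf 1^\top x\le1\}.$$
Assumption 2 holds. Let $a$ be the minimum of $\lambda^\top H\lambda$ over probability vectors $\lambda$. We show that $\mathcal C$ is robustly invariant if and only if $a>0$.

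Suppose $a>0$. A disturbed solution satisfies $\dot x=H\lambda-\kappa x+d$, with $\lambda$ supported on the minimal coordinates. For almost every $t$, each minimal coordinate has the same derivative as $\mu=\min_ix_i$. Thus
$$\dot\mu=\lambda^\top\dot x\ge a-\kappa\mu-\|d\|,$$
which is positive when $\mu<0$ and $d$ is small. By the choice of $\kappa$, the sum $\mathbf 1^\top x$ decreases when it exceeds $1$ and $d$ is small. So $\mathcal C$ is robustly invariant.

Suppose $a\le0$, and let $\lambda$ be a minimizer. The optimality conditions give $(H\lambda)_i\ge a$, with equality on the support of $\lambda$. For any $\delta>0$, the curve $x(t)=\kappa^{-1}(1-e^{-\kappa t})(H\lambda-\delta\mathbf 1)$ is then a solution with disturbance $-\delta\mathbf 1$. It leaves $\mathcal C$ immediately from the origin.

By Theorem 5.3(a), Assumption 1 can be satisfied exactly when $a>0$. Testing this is the strict copositivity problem (cf. [21]). Explicitly, for a graph with adjacency matrix $E$ and stability number $s$, the minimum of $\lambda^\top(I+E)\lambda$ is $1/s$ [19]. So $H=q(I+E)-\mathbf 1\mathbf 1^\top$ has $a>0$ if and only if $s<q$, which is coNP-hard to decide. ∎

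## 6 Application to a Multi-Agent Recharging Problem

Consider $n\ge2$ agents that share one charger, a variant of the classical switched water-tank example. The state $x_i$ is the charge of agent $i$ above its reserve, and it drains at a constant rate $d_i>0$. The charger serves the agent with the least charge, at a rate $u\in[0,\bar u]$:
$$\dot x=-d+e_ju\quad\text{on }\mathcal X_j=\{x\mid x_j<x_i\ \forall i\ne j\},\qquad\mathcal C=\mathbb R^n_{\ge0}.$$
Every velocity of every mode has a negative entry. By Lemma 4.1, condition (7) fails at the origin for every barrier candidate, however large $\bar u$ is. With $h=\min_ix_i$, the program of [1] contains the constraint $-d_i\ge0$ there, for any gains.

For the mode-wise design, take $h=\sum_i\min\{x_i,0\}$. Its components are $h_I=\sum_{i\in I}x_i$ for $I\subseteq\{1,\dots,n\}$. The set $\mathcal A_I$ is given by $x_i\le0$ for $i\in I$ and $x_i\ge0$ for $i\notin I$.

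If $x\in\operatorname{cl}\mathcal X_j\setminus\mathcal C$, then $x_j<0$. Hence $\mathcal Z_{Ij}$ is empty unless $j\in I$. We may therefore take $\beta_{Ij}=\sum_{i\in I}x_i^+$ for $j\in I$ and omit the other constraints. The $2^{n-1}$ constraints of (9) then reduce to the single inequality
$$u\ge\underline u_j(x):=\gamma+d_j-Mx_j^++\sum_{i\ne j}(d_i-Mx_i^+)^+.$$

Suppose $\bar u>\mathbf 1^\top d$. For constants $M>0$ and $0<\gamma\le\bar u-\mathbf 1^\top d$, we have $\underline u_j\le\bar u$ everywhere. With a continuous nominal input $u_{\rm nom}$ and cost $(u-u_{\rm nom})^2$,
$$u_{\rm mw}(x)=\min\big\{\bar u,\ \max\{0,\ u_{\rm nom}(x),\ \underline u_{\sigma(x)}(x)\}\big\}.$$
This controller is continuous on $\Omega=\bigcup_j\mathcal X_j$ and robustly safe by Theorem 3.1. It equals the saturated nominal input when all charges are large enough.

The threshold is exact. If $\bar u\le\mathbf 1^\top d$, then under any controller the disturbance $-\delta\mathbf 1$ makes $\mathbf 1^\top x$ negative along solutions starting at the origin.

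## 7 Conclusions

We replaced the hypothesis of the all-components QP controller by a mode-wise condition that allows safety to result from switching. For safe sets with compact boundary and locally polyhedral geometry, this condition characterizes the existence of robustly safe piecewise continuous controllers, once the barrier function is free to be chosen. The converse is not constructive. It also does not cover controllers that fail to extend continuously to the closures of the mode regions. Extending it to such controllers and to geometries with cusps, and finding classes with few barrier components, are natural next steps.

## Appendix A: Radial Contraction and Interpolation on Cones

This appendix proves the two lemmas used in Proposition 5.1. The first adapts the action potential of Mañé [18].

**Lemma A.1 (Radial Contraction Away from $K$).** Suppose no solution of (11) that starts in $K$ leaves $K$. Let $\Theta\subseteq\mathbb S\setminus K$ be nonempty and compact. Then there is a positive homogeneous function $R\in C^\infty(\mathbb R^n\setminus\{0\})$ with $\nabla R(p)^\top w\le-\varepsilon R(p)/4$ for all $p\in\Theta$ and $w\in F_0(p)$.

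*Proof.* Let $\mathcal E=\{(p,w)\mid p\in\Theta,\ w\in F_0(p)\}$, $\Pi(p,w)=w-(p^\top w)p$ and $B=\max_j\|w_j\|$. A *path* is an absolutely continuous $\theta:[0,T]\to\mathbb R^n$ together with a measurable $(p,w):[0,T]\to\mathcal E$. It is *closed* if $\theta(0)=\theta(T)$. For $\nu\in\mathbb N$, its *reward* is $\int_0^T\ell_\nu$, where
$$\ell_\nu=p^\top w+\frac\varepsilon2-\nu\|\theta-p\|-\nu\|\theta'-\Pi(p,w)\|.$$

**Step 1: For some $\nu$, no closed path has positive reward.** Otherwise, choose such a path $(\theta^\nu,p^\nu,w^\nu)$ for every $\nu$ and extend it periodically. The function $s\mapsto\int_0^s\ell_\nu$ tends to $-\infty$ as $s\to-\infty$, so it attains its maximum on $(-\infty,0]$. Shift time so that this maximizer becomes $0$. Then $\int_s^0\ell_\nu\ge0$ for all $s\le0$, which gives
$$\int_s^0(p^\nu)^\top w^\nu\ge\frac{\varepsilon s}2,\qquad\int_s^0\Big(\|\theta^\nu-p^\nu\|+\|(\theta^\nu)'-\Pi(p^\nu,w^\nu)\|\Big)\le\frac{(B+\varepsilon/2)|s|}\nu.$$
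On bounded intervals, the curves $\theta^\nu$ are therefore uniformly bounded and within $O(1/\nu)$ of $B$-Lipschitz curves. Along a subsequence, we obtain on $(-\infty,0]$:

- $\theta^\nu\to\theta$ locally uniformly;
- $p^\nu\to\theta$ almost everywhere;
- $w^\nu\to w$ weakly in $L^2$ on bounded intervals.

Thus $\theta(s)\in\Theta$. Since the $P_j$ are closed, $F_0(p)\subseteq F_0(\theta(s))$ for $p$ near $\theta(s)$. Mazur's lemma then gives $w(s)\in F_0(\theta(s))$ almost everywhere. Passing to the limit in the integrals,
$$\theta'=\Pi(\theta,w),\qquad\rho(s):=\int_0^s\theta^\top w\le-\frac{\varepsilon s}2\quad(s\le0).$$
Set $z(s)=e^{\rho(s)+\varepsilon s}\theta(s)$. Then $\|z(s)\|\le e^{\varepsilon s/2}$ and $z'=\|z\|(w+\varepsilon\theta)$.

The new time $t(s)=\int_{-\infty}^s\|z\|$ is finite. In this time, $z$ extends to a Lipschitz solution of (11) that equals $0\in K$ at $t=0$. For $t>0$ its direction lies in $\Theta$, so it is outside $K$. This contradicts the hypothesis.

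**Step 2: Construction of $R$.** Fix $\nu$ as in Step 1. Let $\Psi(\theta_0)$ be the supremum of the rewards of paths from $\theta_0$ to $0$. It is finite, because appending a fixed path from $0$ to $\theta_0$ closes any such path. For every path from $\theta_0$ to $\theta_1$,
$$\Psi(\theta_0)\ge\text{reward}+\Psi(\theta_1).\tag{18}$$
Applying (18) to straight segments traversed in times tending to $0$ shows that $\Psi$ is $\nu$-Lipschitz.

Now fix $(p,w)\in\mathcal E$ and apply (18) to the path $\theta_0+s\Pi(p,w)$ over short intervals. At every point $\theta_0$ where $\Psi$ is differentiable, this gives
$$\nabla\Psi(\theta_0)^\top\Pi(p,w)+p^\top w\le-\frac\varepsilon2+\nu\|\theta_0-p\|.$$
Let $\widetilde\Psi$ be the convolution of $\Psi$ with a smooth probability density supported in the ball of radius $\varepsilon/(4\nu)$. Averaging the last inequality around $\theta_0=p$ gives
$$\nabla\widetilde\Psi(p)^\top\Pi(p,w)+p^\top w\le-\frac\varepsilon4.$$
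For $R(y)=\|y\|\exp\widetilde\Psi(y/\|y\|)$, the left-hand side equals $\nabla R(p)^\top w/R(p)$. ∎

The second lemma is a homogeneous version of the interpolation argument of [4] that also preserves the zero set.

**Lemma A.2 (Interpolation with Prescribed Zero Set).** Let $K$ be a polyhedral cone, and let $V\ge0$ be conewise smooth with zero set $K\setminus\{0\}$. For every $\delta>0$ there are a continuous $W\ge0$ with zero set $K$ and a finite cover of $\mathbb R^n$ by $n$-dimensional convex polyhedral cones $S$, such that $W(y)=\zeta_S^\top y$ on $S$ and
$$\zeta_S^\top w\le V^\circ(y;w)+\delta\|w\|\quad\text{for all }y\in S\setminus\{0\},\ w\in\mathbb R^n.$$

*Proof.* For $n=1$, take $W=V$ with $W(0)=0$. Let $n\ge2$. Triangulate the boundary of $[-1,1]^n$ so that its facets, and its intersections with $K$ and with the cones of $V$, are subcomplexes. After one barycentric subdivision, $K$ meets each simplex in a single face or not at all [24, Lemma 3.3]. Further subdivisions keep this property.

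By [20, Lemma 9.4], a finite complex has arbitrarily fine subdivisions whose simplices have thickness bounded below. That is, for a fixed $t_0>0$, each $(n-1)$-simplex of diameter $\Delta$ contains an $(n-1)$-ball of radius $t_0\Delta$.

Take such a subdivision. For an $(n-1)$-simplex $\tau$ with vertices $y_1,\dots,y_n$, let $S$ be the cone over $\tau$ and define $\zeta_S$ by $\zeta_S^\top y_l=V(y_l)$. These linear functions fit together into a continuous $W\ge0$. At a point $y=\sum_l\lambda_ly_l$ of $\tau$, we have $W(y)=0$ exactly when every vertex with $\lambda_l>0$ lies in $K$. Since $\tau\cap K$ is a face or empty, this happens exactly when $y\in K$.

The simplex $\tau$ lies in one cone $\Sigma$ of $V$. Fix $y\in\tau$. Taylor's theorem and Euler's identity $\nabla V^\Sigma(y)^\top y=V(y)$ give
$$V(y_l)=\nabla V^\Sigma(y)^\top y_l+O(\Delta^2),$$
with a constant independent of the subdivision. Hence $e=\zeta_S-\nabla V^\Sigma(y)$ satisfies $|e^\top z|=O(\Delta^2)$ for all $z\in\tau$.

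By the thickness bound, the component of $e$ parallel to $\tau$ is $O(\Delta)$. The hyperplane containing $\tau$ has distance $1$ from the origin, so the normal component is also $O(\Delta)$. Thus $\|e\|\le\delta$ for a fine enough subdivision. The claim follows from (13) and homogeneity. ∎
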